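# A Short Coupling Proof of Asymptotic Normality for Debiased Synthetic Data from Consistent Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators computed on synthetic data inherit the estimation error of the generator. Decruyenaere et al. (2024) remove its leading part by shifting the generated data. They argue that an estimator based on $m$ synthetic and $n$ original records is then asymptotically normal, with variance $1/m+1/n$ times that of the efficient influence curve. We give a short and complete proof under their assumptions, made precise. These require negligible bias, remainder and empirical process terms, a consistent generator, convergence of the variance of the influence curve and, for variance estimation, a consistent fit by the analyst. The proof uses the quantile coupling of classical bootstrap theory to replace the synthetic influence values by those of a second, independent original sample. One second-moment identity then reduces normality, asymptotic independence and variance estimation to the ordinary central limit theorem and law of large numbers. The ratio $m/n$ is unrestricted. An example shows that consistency of the generator cannot be dropped when $m=n$.

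## 1 Introduction

Synthetic data, proposed by Rubin (1993), let an analyst study a population without seeing confidential records. The analyst's error has two sources: the original sample that trained the generator, and the synthetic sample drawn from it. With a deep generative model (DGM), the first error can shrink much more slowly than $n^{-1/2}$.

Decruyenaere et al. (2024), hereafter D24, address this by debiasing the generator for a chosen parameter. Their main result is stated without a theorem number in their Section 3.3 and derived in their Appendices A.2 and A.6. Under negligibility and consistency assumptions, the debiased estimator is asymptotically linear and normal, and its variance can be estimated from the synthetic data. The difficulty in proving this is that the synthetic records come from a law that is random, depends on the original data and changes with $n$.

**Related work.** For parametric generators, the variance inflation factor $1+m/n$ is due to Raab et al. (2016); see also Awan and Cai (2020, Theorem 2) for $m=n$. The debiasing in D24 builds on van der Laan and Rose (2011) and Chernozhukov et al. (2018). Wang et al. (2026, Theorem 3.4) obtain convergence rates for a related calibration of a regression coefficient, without requiring a consistent generator. Sampling from a fitted law also underlies the bootstrap results of Tang and Westling (2024), Tran et al. (2026) and Lin and Han (2026). In survey sampling, two stages of randomness are handled by combining a conditional and an unconditional limit theorem (Chen and Rao, 2007), or by coupling (Chauvet and Vallée, 2018).

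The closest work in method is Bickel and Freedman (1981), who justify the bootstrap through the distance of Mallows (1972). The coupling below, its convergence criterion and its use for centred sums are all found there. Our contribution is to use this device to replace the distributional argument of D24.

**Contributions.** We prove the result of D24 for a general parameter and any ratio $m/n$, under their negligibility and consistency assumptions as formalised in Section 3.3. Their derivation is the only one we know of. It treats the three distributional claims separately, and each needs a further tool to be complete. Here all three follow from a single identity, (5), and the classical limit theorems for independent, identically distributed (i.i.d.) variables.

| Claim | Argument in D24 | Usual way to complete it | Argument here |
|---|---|---|---|
| The synthetic term is normal | Conditional central limit theorem (CLT) in $m$, then a limit in $n$ | Verify a Lindeberg condition and apply a CLT for arrays | (5) and the i.i.d. CLT |
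| The two terms are independent | Calculation of a zero covariance | Prove joint normality by a two-phase limit theorem | By construction, after (5) |
| The variance estimator is consistent | Stated without proof | Apply a law of large numbers (LLN) for arrays | (5) and the i.i.d. LLN |

Section 2 fixes the notation. Section 3 treats the debiasing step and states the theorem, which is proved in Appendix A.1. Section 4 shows what goes wrong for an inconsistent generator, and Section 5 discusses the scope of the result.

## 2 Notation and Set-Up

Write $Gf=\int f\,dG$. Let $\theta(\cdot)$ be a real parameter with efficient influence curve (EIC) $\phi_G$ at the distribution $G$. We use only that $G\phi_G=0$ and $G\phi_G^2<\infty$.

The original data $O_1,\dots,O_n$ are i.i.d. from $P$, with empirical distribution $\mathbb P_n$. Let $\mathcal F_n$ be the $\sigma$-field generated by these data and by all randomness used in training and debiasing. The debiased generator $\widehat P_n$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$, the synthetic data $S_1,\dots,S_m$ are i.i.d. from $\widehat P_n$, with empirical distribution $\widetilde{\mathbb P}_m$. The analyst's fit $\widetilde P_m$ supplies an estimate $\theta(\widetilde P_m)$ and a fitted EIC $\phi_{\widetilde P_m}$. Put

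$$
\sigma^2=P\phi_P^2,\qquad
v_n=\widehat P_n\phi_{\widehat P_n}^2,\qquad
\widetilde\sigma^2=\widetilde{\mathbb P}_m\phi_{\widetilde P_m}^2,\qquad
\tau^2=\frac1m+\frac1n .
$$

Limits are taken as $n\to\infty$ along an arbitrary sequence $m=m_n\to\infty$. All random objects are assumed measurable, and all displayed integrals are assumed to exist. D24 consider two examples.

**Population mean.** Here $\theta(G)=\int o\,dG(o)$ and $\phi_G(o)=o-\theta(G)$. The analyst takes $\widetilde P_m=\widetilde{\mathbb P}_m$.

**Linear regression coefficient.** For $O=(Y,A,X)$, define the residuals $a_G=A-E_G(A\mid X)$ and $y_G=Y-E_G(Y\mid X)$. The parameter and its EIC are (Vansteelandt and Dukes, 2022)

$$
\theta(G)=\frac{G(a_Gy_G)}{Ga_G^2},\qquad
\phi_G=\frac{a_G\{y_G-\theta(G)a_G\}}{Ga_G^2}.
$$

The analyst uses the same formulas, with fitted residuals and with averages taken under $\widetilde{\mathbb P}_m$. All denominators are assumed positive.

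## 3 Methodology

The generator and the analyst each estimate a distribution $G$ by some $H$, using a sample with empirical distribution $\mathbb G$. For such a triple, the bias, remainder and empirical process terms are

$$
B=-\mathbb G\phi_H,\qquad
R=\theta(H)-\theta(G)+G\phi_H,\qquad
D=(\mathbb G-G)(\phi_H-\phi_G).
$$

In their sum, every occurrence of $\phi_H$ cancels. Since $G\phi_G=0$, we obtain the familiar von Mises identity

$$
\theta(H)-\theta(G)=\mathbb G\phi_G+B+R+D. \tag{1}
$$

We apply it to the *original stage*, $(H,G,\mathbb G)=(\widehat P_n,P,\mathbb P_n)$, and to the *synthetic stage*, $(H,G,\mathbb G)=(\widetilde P_m,\widehat P_n,\widetilde{\mathbb P}_m)$. The sum of these two instances is the eight-term expansion of D24.

We first check that their shifts give $B=0$ at both stages. Let $Q$ denote the generator before debiasing. As in their derivation, expectations under $Q$ are treated as known.

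### 3.1 Population mean

Add $\overline O-\theta(Q)$ to each draw from $Q$, where $\overline O$ is the original sample mean. Then $\theta(H)$ is the mean of $\mathbb G$ at both stages, so $B=0$. Moreover, $R=0$ because $G\phi_H=\theta(G)-\theta(H)$, and $D=0$ because $\phi_H-\phi_G$ is constant.

### 3.2 Linear regression coefficient

Let $t_n=\mathbb P_n(a_Qy_Q)/\mathbb P_na_Q^2$, and add $\{t_n-\theta(Q)\}a_Q$ to each generated outcome. This leaves the law of $(A,X)$ unchanged. It also leaves the conditional mean of $Y$ given $X$ unchanged, because $E_Q(a_Q\mid X)=0$. Hence $\widehat P_n$ has the same residual functions as $Q$, and its coefficient is $t_n$. Therefore

$$
\mathbb P_n\phi_{\widehat P_n}
=\frac{\mathbb P_n(a_Qy_Q)-t_n\,\mathbb P_na_Q^2}{Qa_Q^2}=0 .
$$

The analyst's estimate solves the corresponding linear equation in the synthetic data, so $\widetilde{\mathbb P}_m\phi_{\widetilde P_m}=0$ as well.

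### 3.3 Properties

Let $L$ be the law of $\phi_P(O_1)$, and let $L_n$ be the law of $\phi_{\widehat P_n}(S_1)$ given $\mathcal F_n$. We measure weak convergence by $d(L_n,L)=\sup_h|L_nh-Lh|$, where $h$ ranges over the 1-Lipschitz functions with $|h|\le1$. The conditions are as follows.

- **(C1)** The terms $B$, $R$ and $D$ are $o_p(n^{-1/2})$ at the original stage and $o_p(m^{-1/2})$ at the synthetic stage.
- **(C2)** The variance of the EIC converges: $v_n\to_p\sigma^2$.
- **(C3)** The generator is consistent for the law of the EIC: $d(L_n,L)\to_p0$.
- **(C4)** The analyst's fit is consistent: $\widetilde{\mathbb P}_m(\phi_{\widetilde P_m}-\phi_{\widehat P_n})^2\to_p0$.

Condition (C1) is the hypothesis of Section 3.3 of D24, who require $B=0$. Condition (C2) is assumed in their Appendix A.2.

Conditions (C3) and (C4) formalise their assumptions that $\widehat P_n$ converges to $P$ and $\widetilde P_m$ to $\widehat P_n$. D24 invoke these to support (C1), (C2) and variance estimation. We also use (C3) for normality, and Section 4 shows that it cannot simply be omitted there. In Appendix A.2 we derive (C3) and (C4) from their $L_2$ and sample splitting assumptions.

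**Theorem 1.** *Assume (C1). Then*

$$
\theta(\widetilde P_m)-\theta(P)
=\frac1n\sum_{i=1}^n\phi_P(O_i)+\frac1m\sum_{j=1}^m\phi_{\widehat P_n}(S_j)
+o_p(n^{-1/2})+o_p(m^{-1/2}). \tag{2}
$$

*(a) If (C2) also holds, then $\theta(\widetilde P_m)-\theta(P)=O_p(\tau)$. If moreover $n/m\to0$, then*

$$
\sqrt n\,\{\theta(\widetilde P_m)-\theta(P)\}=\sqrt n\,\mathbb P_n\phi_P+o_p(1)\rightsquigarrow N(0,\sigma^2).
$$

*In that case, $\theta(\widetilde P_m)$ differs by $o_p(n^{-1/2})$ from any original data estimator that is asymptotically linear with influence curve $\phi_P$.*

*(b) If (C2) and (C3) also hold, then the two averages in (2), multiplied by $\sqrt n$ and $\sqrt m$ respectively, converge jointly to independent $N(0,\sigma^2)$ variables. Whatever the behaviour of $m/n$,*

$$
\frac{\theta(\widetilde P_m)-\theta(P)}{\sqrt{1/m+1/n}}\rightsquigarrow N(0,\sigma^2).
$$

*(c) If (C2)–(C4) also hold, then $\widetilde\sigma^2\to_p\sigma^2$. If moreover $\sigma>0$, then $\{\theta(\widetilde P_m)-\theta(P)\}/(\tau\widetilde\sigma)\rightsquigarrow N(0,1)$.*

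D24 let $m\to\infty$ before $n\to\infty$. This amounts to letting $m$ grow sufficiently fast with $n$, and is covered by part (a) without (C3). Part (b) also covers $m=n$, the choice made in their simulations.

**Practical implications.** Under the conditions of part (c), multiplying the usual standard error $\widetilde\sigma/\sqrt m$ by $\sqrt{1+m/n}$ gives asymptotically valid Wald intervals. When $n/m\to0$, their length agrees to first order with that of the original data intervals. For the mean, (C1)–(C4) all hold once the shifted generator converges weakly to $P$ and its variance converges to $\sigma^2$, both in probability (Appendix A.2).

## 4 Case study: an inconsistent generator

Consider the mean, with $P=N(0,1)$ and $m=n$. Let $\widehat P_n$ put mass $1/(2n^2)$ at each of $\overline O-n$ and $\overline O+n$, and the remaining mass at $\overline O$. Its mean is $\overline O$ and its variance is $1=\sigma^2$. Thus (C1) and (C2) hold exactly.

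With probability at least $1-1/n$, however, every synthetic record equals $\overline O$. Hence (C4) holds too, while

$$
\frac{\theta(\widetilde P_m)-\theta(P)}{\tau}\rightsquigarrow N(0,1/2),
\qquad \widetilde\sigma^2\to_p0 .
$$

Parts (b) and (c) are therefore false if (C3) is deleted. In particular, an argument that uses only (C1) and (C2) cannot establish the case $m=n$.

## 5 Discussion

Under (C1)–(C3), the error of the debiased estimator behaves like the sum of the errors from two independent original samples, of sizes $n$ and $m$. The proof constructs the influence values of the second sample explicitly, which explains the factor $1/m+1/n$.

The limitations are those of D24. Outside the case of the mean, negligibility of $R$ and $D$ is a hypothesis, and we do not verify the conditions for any particular DGM. The variance $\tau^2\sigma^2$ is that of the normal approximation, since assumptions stated in probability do not control moments of the estimator. Finally, the conditions concern the parameter and its EIC, which closeness of the generated records alone need not control. For example, Wang et al. (2026, Theorem 3.1) show that convergence in Wasserstein distance need not preserve the regression coefficient.

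## A Appendix

### A.1 Derivation of Theorem 1

We use two elementary facts.

- *Quantiles.* If $q$ is the quantile function of a law on $\mathbb R$ and $U$ is uniform on $(0,1)$, then $q(U)$ has that law. Weak convergence of laws implies convergence of their quantile functions almost everywhere on $(0,1)$ (van der Vaart, 1998, Section 21.1).
- *Markov's inequality.* For $Z\ge0$, $t>0$ and a $\sigma$-field $\mathcal G$, we have $\Pr(Z>t)\le E\min\{1,E(Z\mid\mathcal G)/t\}$. So a nonnegative sequence is $o_p(1)$, or $O_p(1)$, whenever its conditional means are.

Write

$$
\xi_j=\phi_{\widehat P_n}(S_j),\qquad
T_n=\frac1{\sqrt n}\sum_{i=1}^n\phi_P(O_i),\qquad
\widetilde T_m=\frac1{\sqrt m}\sum_{j=1}^m\xi_j .
$$

**The expansion and part (a).** Adding the two instances of (1) and using (C1) gives (2). Equivalently,

$$
\frac{\theta(\widetilde P_m)-\theta(P)}{\tau}
=\sqrt{\frac m{m+n}}\;T_n+\sqrt{\frac n{m+n}}\;\widetilde T_m+o_p(1). \tag{3}
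$$

The CLT gives $T_n\rightsquigarrow N(0,\sigma^2)$. Since $E(\widetilde T_m^2\mid\mathcal F_n)=v_n$, condition (C2) gives $\widetilde T_m=O_p(1)$. Part (a) now follows from (3).

**The coupling.** We claim that, under (C2) and (C3),

$$
(T_n,\widetilde T_m)\rightsquigarrow N(0,\sigma^2I_2)
\qquad\text{and}\qquad
\frac1m\sum_{j=1}^m\xi_j^2\to_p\sigma^2 . \tag{4}
$$

Let $q_n$ and $q$ be the quantile functions of $L_n$ and $L$, and put

$$
\Delta_n=\int_0^1(q_n-q)^2=2v_n+2\sigma^2-\int_0^1(q_n+q)^2 .
$$

Every subsequence has a further subsequence along which (C2) and (C3) hold almost surely. Along it, almost surely, $q_n\to q$ almost everywhere. Fatou's lemma then gives $\liminf\int_0^1(q_n+q)^2\ge4\sigma^2$, so $\Delta_n\to0$. Hence $\Delta_n\to_p0$ along the full sequence.

Take i.i.d. uniform variables $U_1,\dots,U_m$, independent of $\mathcal F_n$. Given $\mathcal F_n$, both $(\xi_j)$ and $(q_n(U_j))$ are i.i.d. from $L_n$. Since (4) depends only on the joint law of $T_n$ and the $\xi_j$, we may take $\xi_j=q_n(U_j)$ in proving it. Set $\eta_j=q(U_j)$. These variables are i.i.d. from the fixed law $L$ and are independent of the original data.

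Given $\mathcal F_n$, the differences $\xi_j-\eta_j$ are i.i.d. with mean zero and variance $\Delta_n$. Thus

$$
E\bigg[\Big\{\frac1{\sqrt m}\sum_{j=1}^m(\xi_j-\eta_j)\Big\}^2\,\bigg|\,\mathcal F_n\bigg]
=E\bigg[\frac1m\sum_{j=1}^m(\xi_j-\eta_j)^2\,\bigg|\,\mathcal F_n\bigg]
=\Delta_n . \tag{5}
$$

By Markov's inequality, both quantities inside the expectations are $o_p(1)$. Replacing $\xi_j$ by $\eta_j$ therefore changes $\widetilde T_m$ by $o_p(1)$. By the triangle inequality, it also changes $(m^{-1}\sum_j\xi_j^2)^{1/2}$ by $o_p(1)$. After this replacement, (4) is the ordinary CLT for two independent i.i.d. samples, together with the ordinary LLN. This proves (4).

**Parts (b) and (c).** The first assertion of (b) is contained in (4). The two weights in (3) form a unit vector, so every subsequence has a further subsequence along which they converge to a unit vector. Along it, (3), (4) and Slutsky's lemma give the limit $N(0,\sigma^2)$. This limit is the same for all subsequences, which proves (b).

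Finally, by the triangle inequality and (C4),

$$
\bigg|\,\widetilde\sigma-\Big(\frac1m\sum_{j=1}^m\xi_j^2\Big)^{1/2}\bigg|
\le\Big\{\widetilde{\mathbb P}_m(\phi_{\widetilde P_m}-\phi_{\widehat P_n})^2\Big\}^{1/2}\to_p0 .
$$

So $\widetilde\sigma\to_p\sigma$ by (4), and (c) follows from (b) and Slutsky's lemma. ∎

### A.2 Note on the consistency conditions

This note relates (C3) and (C4) to the assumptions of D24. It is not used in the proof of Theorem 1.

**The generator.** D24 assume that $\widehat P_n$ converges to $P$ in $L_2(P)$, and that $\|\phi_{\widehat P_n}-\phi_P\|_{L_2(P)}\to_p0$ (their Section 3 and Appendix A.3). We read the first assumption as $\|\widehat p_n-p\|_{L_2(P)}\to_p0$, for densities with respect to a fixed measure. For every $\varepsilon>0$, the total variation distance satisfies

$$
\mathrm{TV}(\widehat P_n,P)=P(1-\widehat p_n/p)_+
\le P(p\le\varepsilon)+\varepsilon^{-1}\|\widehat p_n-p\|_{L_2(P)} .
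$$

Since $P(p\le\varepsilon)\to0$ as $\varepsilon\downarrow0$, this distance is $o_p(1)$. Adding and subtracting $Ph(\phi_{\widehat P_n})$ in the definition of $d$ gives

$$
d(L_n,L)\le2\,\mathrm{TV}(\widehat P_n,P)+\|\phi_{\widehat P_n}-\phi_P\|_{L_2(P)}\to_p0,
$$

which is (C3).

**The analyst's fit.** D24 ask that the fit be obtained from separate data and be consistent in $L_2(\widehat P_n)$. We read this, as in their Appendix A.3, as convergence of the EIC. Given $\mathcal F_n$ and the separate data, the quantity in (C4) has mean $\widehat P_n(\phi_{\widetilde P_m}-\phi_{\widehat P_n})^2=o_p(1)$. Markov's inequality then gives (C4).

Scalars such as $\theta(\widetilde P_m)$ may also be estimated from $S_1,\dots,S_m$ themselves. Suppose that $\phi_{\widehat P_n}=\sum_kc_kg_k$ and $\phi_{\widetilde P_m}=\sum_k\widetilde c_k\widetilde g_k$, with a fixed number of terms. Here the $g_k$ are $\mathcal F_n$-measurable functions and the $\widetilde g_k$ are fitted on separate data. Suppose further that $\widetilde c_k-c_k$ and $\|\widetilde g_k-g_k\|_{L_2(\widehat P_n)}$ are $o_p(1)$, while $c_k$ and $\|g_k\|_{L_2(\widehat P_n)}$ are $O_p(1)$. Markov's inequality transfers both norm bounds to $L_2(\widetilde{\mathbb P}_m)$, and (C4) follows from

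$$
\widetilde c_k\widetilde g_k-c_kg_k=\widetilde c_k(\widetilde g_k-g_k)+(\widetilde c_k-c_k)g_k .
$$

**Population mean.** Neither densities nor sample splitting are needed here. Condition (C1) holds by Section 3.1. Since $d(L_n,L)\le d(\widehat P_n,P)+|\overline O-\theta(P)|$, weak convergence of $\widehat P_n$ to $P$ in probability gives (C3). The quantity in (C4) equals $\{\theta(\widetilde P_m)-\theta(\widehat P_n)\}^2$, whose conditional mean is $v_n/m$. Hence (C2) implies (C4).
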